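# Exponential lower bounds for the convex hull of a conic quadratic and a quadratic inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** Modaresi and Vielma showed that, under a topological assumption and a containment assumption, two conic quadratic inequalities describe the closed convex hull of a set defined by one conic quadratic and one quadratic inequality. We show that the topological assumption can be replaced by strict feasibility. In contrast, without the containment assumption exponentially many inequalities can be necessary, even for an approximation that uses auxiliary variables. For an explicit set in $\mathbb R^{n+1}$, the smallest conic quadratic formulation with $d$ auxiliary variables and error $\varepsilon$ over a fixed ball has $(1/\varepsilon)^{\Theta(n/(d+1))}$ inequalities, provided that $32(d+1)^2\le n$ and $\varepsilon\le c_0(d+1)^{-30}$ for an absolute constant $c_0$. Restrictions of both kinds are necessary. For a second set, one inequality has error at most $1$, while error $1-\delta$ in the original variables requires at least $\frac13\exp(\delta^4n/1024)$ inequalities.

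**Keywords** Quadratic inequality, Conic quadratic inequality, Extended formulation, Lower bound

## 1 Introduction

Many cutting planes for Mixed Integer Conic Quadratic Programming come from convexifying a conic quadratic set intersected with one non-convex quadratic inequality. The resulting descriptions are often very short. Yıldıran [16] shows that two aggregations give the convex hull of two strict quadratic inequalities, and represents this hull by Linear Matrix Inequalities (LMI). Modaresi and Vielma [12] write these aggregations as conic quadratic inequalities. They extend the result to a conic quadratic and a quadratic inequality under a containment assumption, and to non-strict inequalities under a topological assumption. Burer and Kılınç-Karzan [5] obtain similar descriptions under different assumptions.

Later work has mostly added constraints. Dey et al. [8], Blekherman et al. [3], and Blekherman and Dunbar [4] study aggregations of three or more quadratic inequalities. Santana and Dey [13] show that the convex hull of a quadratic constraint over a polytope is conic quadratic representable. For the sets in [12], it is known that aggregation can miss the hull when containment fails. However, in the example given there [12, Example 6], one more linear inequality completes the description. One could therefore hope to repair the general case with a few more inequalities, a few auxiliary variables, or a small error.

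In this paper we show that these three concessions together are not enough. We consider the sets

$$\{(w,z)\in\mathbb R^n\times\mathbb R:\ (w^TBw)^{1/2}\le z,\quad \|w\|^2\le z^2+1\}.$$

Our main result, Theorem 3, takes $B$ with equally spaced eigenvalues. For $32(d+1)^2\le n$ and $\varepsilon\le c_0(d+1)^{-30}$, it determines the size of the smallest formulation with $d$ auxiliary variables and accuracy $\varepsilon$, up to a constant factor in the exponent. In particular, for each fixed $d$ there is an accuracy, independent of $n$, that requires $2^{\Omega(n)}$ inequalities. The bound applies to arbitrary conic quadratic inequalities, whether or not they are aggregations. We also show that strict feasibility can replace the topological assumption, so containment is the assumption that limits the results of [12].

Section 2 collects notation and known results. Section 3 treats the topological assumption. Section 4 contains the lower bounds, the matching formulations, and a comparison with earlier lower bounds.

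## 2 Notation, preliminaries, and known convex hull results

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, $\Pi_W$ for the orthogonal projection onto a subspace $W$, and $\|w\|_B:=(w^TBw)^{1/2}$ for $B\succeq0$. A *conic quadratic inequality* has the form $\|F(x)\|\le t(x)$, where $F$ and $t$ are affine and $F$ has any number of components. Linear inequalities are a special case.

### 2.1 Aggregation

Let $q_0,q_1$ be quadratic functions on $\mathbb R^n$, and consider

$$S:=\{x: q_0(x)\le0,\ q_1(x)\le0\},\qquad C:=\{x:\|F(x)\|\le t(x),\ q_1(x)\le0\}.$$

For $C$ we set $q_0:=\|F\|^2-t^2$. Let $\mathcal P_i$ be the matrix of the homogenization of $q_i$ in the variables $y=(x,x_0)$, and let $\mathcal P_\lambda:=(1-\lambda)\mathcal P_0+\lambda\mathcal P_1$ for $\lambda\in[0,1]$.

If $\mathcal P_\lambda$ has exactly one negative eigenvalue, then $\mathcal P_\lambda=VV^T-aa^T$ for some matrix $V$ and vector $a$. In that case $\{y:y^T\mathcal P_\lambda y\le0\}=\mathcal K_\lambda\cup-\mathcal K_\lambda$, where

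$$\mathcal K_\lambda:=\{y:\|V^Ty\|\le a^Ty\}.$$

We let $K_\lambda:=\{x:(x,1)\in\mathcal K_\lambda\}$.

The *topological assumption* asks that a set be contained in the closure of its interior. The *containment assumption* asks that every solution of the two homogenized inequalities of $C$ satisfy $x_0\ge0$. Under both, $\overline{\operatorname{conv}}(C)$ is the intersection of two sets $K_\lambda$ [12, Corollary 2].

### 2.2 Auxiliary facts

Besides conic duality under strict feasibility, we use the following facts.

* **(F1)** If $\max\{y^T\mathcal P_0y,\ y^T\mathcal P_1y\}\ge0$ on a subspace, then some $\mathcal P_\lambda$ is positive semidefinite on it [17].
* **(F2)** Let $\theta$ be uniform on the unit sphere of $\mathbb R^n$. If $\|e\|\le1$ and $\tau>0$, then $\Pr(e^T\theta>\tau)\le \exp(-n\tau^2/2)$ [1]. If $\dim W=k<n$, then $\Pr(\|\Pi_W\theta\|\le\tau)\le(\tau\sqrt{\mathrm e\,n/k})^k$ [7, Lemma 2.2].
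* **(F3)** A compact convex set $\Phi$ of dimension at most $d$ with centroid $0$ satisfies $-\Phi\subseteq d\Phi$.
* **(F4)** If $a_0<b_1<a_1<\dots<b_r<a_r$, then $\operatorname{diag}(b_1,\dots,b_r)=J^T\operatorname{diag}(a_0,\dots,a_r)J$ for some $J$ with $J^TJ=I$ [9].

## 3 Closed convex hulls without the topological assumption

The next proof restricts the two quadratic forms to a separating hyperplane, as in [3, 8]. Strict separation makes the argument apply to lower-dimensional parts of the set as well. The resulting multipliers may differ from those in [12].

**Theorem 1** *Let $T=S$, or let $T=C$ and suppose that the containment assumption holds. Suppose that some $\bar x$ satisfies both inequalities of $T$ strictly. Then either $\overline{\operatorname{conv}}(T)=\mathbb R^n$, or $\overline{\operatorname{conv}}(T)=K_{\lambda^-}\cap K_{\lambda^+}$ for some $\lambda^-,\lambda^+\in[0,1]$.*

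*Proof* Let $\bar y=(\bar x,1)$, so that $\bar y^T\mathcal P_\lambda\bar y<0$ for all $\lambda$. Whenever $\mathcal P_\lambda$ has exactly one negative eigenvalue, choose the sign of $a$ so that $\bar y\in\mathcal K_\lambda$. Then

$$\mathcal K_\lambda=\{y: y^T\mathcal P_\lambda y\le0,\ \bar y^T\mathcal P_\lambda y\le0\}.$$

Hence the set $\Lambda$ of all such $\lambda$ with $T\subseteq K_\lambda$ is closed. Let $\mathcal K_\lambda^\circ:=\{y:\|V^Ty\|<a^Ty\}$.

Let $x^*\notin\overline{\operatorname{conv}}(T)$. Choose a linear form $g$ that is positive on $T\times\{1\}$ and negative at $(x^*,1)$. Suppose that both quadratic forms are negative at some $y\in\ker g$. Since $g$ is not a multiple of $x_0$, we may perturb and scale $y$ to have $y=(x,1)$. If $T=S$, then $x\in T$. If $T=C$, then $y$ or $-y$ satisfies the homogenized system, and containment excludes $-y$, so again $x\in T$. This contradicts $g(y)=0$.

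By (F1), some $\mathcal P_\lambda$ is positive semidefinite on $\ker g$, so it has exactly one negative eigenvalue. The convex set $\mathcal K_\lambda^\circ$ contains $\bar y$ and misses $\ker g$, so $g\ge0$ on $\mathcal K_\lambda$. Thus $T\times\{1\}$ misses $-\mathcal K_\lambda$. It follows that $\lambda\in\Lambda$ and $x^*\notin K_\lambda$. Therefore $\overline{\operatorname{conv}}(T)=\bigcap_{\lambda\in\Lambda}K_\lambda$.

If $\Lambda\ne\emptyset$, let $\lambda^-:=\min\Lambda$ and $\lambda^+:=\max\Lambda$. For $\lambda\in\Lambda$, the form $y^T\mathcal P_\lambda y$ is negative on the convex set $\mathcal K^\circ_{\lambda^-}\cap\mathcal K^\circ_{\lambda^+}$, which contains $\bar y$. So this set and its closure $\mathcal K_{\lambda^-}\cap\mathcal K_{\lambda^+}$ lie in $\mathcal K_\lambda$. □

## 4 Closed convex hulls without the containment assumption

### 4.1 A family of conic quadratic sets

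From now on $x=(w,z)\in\mathbb R^n\times\mathbb R$. For a diagonal matrix $0\preceq B\preceq I$, let $M:=I-B$ and

$$C_B:=\{(w,z):\ \|w\|_B\le z,\quad\|w\|^2\le z^2+1\},\qquad H_B:=\overline{\operatorname{conv}}(C_B).$$

The set $C_B$ is strictly feasible. It is the epigraph of a continuous function, so it satisfies the topological assumption. Containment fails because the homogenized system is invariant under $x_0\mapsto-x_0$.

**Lemma 1** *The set $H_B$ is the epigraph of the convex, 1-Lipschitz function*

$$f(w):=\min\{\|p\|_B+\|w-p\|:\ \|p\|_M\le1\}.\tag{1}$$

*Proof* The epigraph of $f$ is the sum of $\{\|w\|_B\le z,\ \|w\|_M\le1\}$ and the cone $\{\|w\|\le z\}$. Both lie in $C_B$. The cone therefore consists of recession directions of $H_B$, and the sum lies in $H_B$.

Conversely, let $(w,z)\in C_B$ and $\beta:=\|w\|_M$. If $\beta\le1$, then $p=w$ gives $f(w)\le z$. Otherwise take $p=w/\beta$. Since $\|p\|_B^2=\|p\|^2-1$,

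$$f(w)^2\le\big(\|p\|_B+(\beta-1)\|p\|\big)^2\le\beta^2\|p\|^2-1=\|w\|^2-1\le z^2.\qquad\square$$

The next lemma describes the half-lines in the boundary of $H_B$.

**Lemma 2** *Let $0\prec B\prec I$. For $\|p\|_M=1$ define*

$$s:=(p^TBMp)^{1/2}\in(0,1),\qquad\kappa:=\frac1{(1+s)\|p\|_B},\qquad h:=\kappa(B+sI)p.$$

*Then $\|h\|=1$, and for $w=p+rh$ with $r\ge0$ we have*

$$f(w)=\|p\|_B+r=h^Tw-\kappa s.$$

*Every $w$ with $\|w\|_M>1$ has this form. If $\|w\|_M\le1$, then $f(w)=\|w\|_B$.*

*Proof* We have $\|Bp\|^2+s^2=\|p\|_B^2$ and $\|p\|^2=1+\|p\|_B^2$. These give $\|(B+sI)p\|=(1+s)\|p\|_B$, so $\|h\|=1$. Also

$$h=\frac{Bp}{\|p\|_B}+\kappa s\,Mp.\tag{2}$$

Hence $h^Tw\le\|p'\|_B+\kappa s+\|w-p'\|$ whenever $\|p'\|_M\le1$, so $f(w)\ge h^Tw-\kappa s$. At $w=p+rh$ the right-hand side equals $\|p\|_B+r$, which is the value of $p$ in (1).

Now let $\|w\|_M>1$ and let $p$ be optimal in (1). By optimality, the unit vector $(w-p)/\|w-p\|$ is a subgradient of $\|\cdot\|_B$ at $p$ plus $\nu Mp$, where $\nu\ge0$ is the multiplier of the constraint. All such subgradients have norm less than $1$, so $\nu>0$ and $\|p\|_M=1$. The norm of $Bp/\|p\|_B+\nu Mp$ is strictly increasing in $\nu\ge0$. By (2), the unit vector is therefore $h$.

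The last claim follows from $\|\cdot\|_B\le\|\cdot\|$ and the triangle inequality. □

### 4.2 Inequalities in the original variables

We first take $n=2k$, $w=(u,v)\in\mathbb R^k\times\mathbb R^k$, and $\|w\|_B=\|u\|$. By Lemma 1,

$$f(u,v)=\big(\|u\|^2+\max\{\|v\|-1,0\}^2\big)^{1/2}.$$

Since $\|w\|-1\le f(w)\le\|w\|$, the inequality $\|w\|\le z+1$ is valid, and its solutions satisfy $f(w)\le z+1$. Improving this error by any fixed amount takes exponentially many inequalities.

**Theorem 2** *For this $B$ and $0<\delta<1$, consider fewer than $\frac13\exp(\delta^4n/1024)$ conic quadratic inequalities that are valid for $C_B$. They have a common solution $(w,z)$ with $\|w\|\le16/\delta^2$ and $f(w)>z+1-\delta$.*

*Proof* Let $s:=4/\delta$, $\tau:=s^{-2}$ and $z:=s^2/2+s$. For unit vectors $\hat u,\hat v\in\mathbb R^k$, let $w=(z\hat u,s\hat v)$. Then $\|w\|\le s^2$ and $f(w)\le z+1$, so

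$$f(w)-z=\frac{(s-1)^2}{f(w)+z}\ge\frac{(s-1)^2}{(s+1)^2}>1-\delta.$$

Choose $\hat u,\hat v$ independently and uniformly. It suffices to show that each valid inequality $\|F\|\le t$ fails at $(w,z)$ with probability at most $3\exp(-k\tau^2/2)$.

Homogenize $F$ and $t$, and define the bilinear form $G(y,y'):=t(y)t(y')-F(y)^TF(y')$. It is nonnegative when $y$ and $y'$ both satisfy the inequality. In the coordinates $(u,v,z,x_0)$, put

$$O=(0,0,0,1),\quad Z=(0,0,1,0),\quad U=(\hat u,0,0,0),\quad V=(0,\hat v,0,0).$$

Let $A:=Z+U$ and $Y:=O+zA$, so that our point is $X:=Y+sV$. The vectors $O\pm V$, $Z\pm U$, $Z\pm V$ and $Y$ satisfy the inequality. Hence, for all $\hat u,\hat v$,

$$|G(Y,V)|\le G(Y,O),\qquad|G(O,U)|\le G(O,Z),\qquad|t(V)|\le t(O).$$

Adding $G(Z+V,O+V)\ge0$ and $G(Z-V,O-V)\ge0$ also gives $G(V,V)\ge-G(O,Z)$.

Apply (F2) three times, conditioning on $\hat u$ the first time. Except with probability $3\exp(-k\tau^2/2)$,

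$$G(Y,V)\ge-\tau G(Y,O),\qquad G(O,A)\ge(1-\tau)G(O,Z),\qquad t(V)\ge-\tau\,t(O).$$

In this event $t(X)\ge(1-s\tau)t(O)\ge0$. Moreover, since $G(A,A)\ge0$,

$$\begin{aligned}G(X,X)&\ge(1-2s\tau)G(O,O)+2z(1-s\tau)G(O,A)-s^2G(O,Z)\\&\ge s^2\big[(1+2/s)(1-1/s)(1-1/s^2)-1\big]G(O,Z).\end{aligned}$$

The bracket is positive for $s\ge4$. So $X$ satisfies the inequality. □

*Remark 1* For $\varphi\in[0,\pi/2]$, the inequality $\cos\varphi\,\|u\|+\sin\varphi\,(\|v\|-1)\le z$ is an LMI of order $(k+1)^2$, obtained from the Kronecker sum of two arrow matrices. The maximum of the left-hand side over $\varphi$ is $f$. Hence a number of such LMIs independent of $n$ achieves any fixed error over any fixed ball. Without containment, passing from LMIs to conic quadratic inequalities can thus have an exponential cost.

### 4.3 Formulations with auxiliary variables

One auxiliary variable $\zeta$ describes the previous hull exactly, through $\|v\|\le1+\zeta$ and $\|(u,\zeta)\|\le z$. To rule out such repairs, we now take

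$$B=\operatorname{diag}(b_1,\dots,b_n),\qquad b_l=\frac14+\frac l{2n}.\tag{3}$$

Both $\|\cdot\|_B$ and $\|\cdot\|_M$ then lie between $\frac12\|\cdot\|$ and $\|\cdot\|$.

**Definition 1** A *formulation of size $N$ with $d$ auxiliary variables* is a set $Q\subseteq\mathbb R^{n+1}\times\mathbb R^d$ defined by $N$ conic quadratic inequalities and any number of linear equations. Let $\pi(x,\zeta):=x$. The formulation has *accuracy $\varepsilon$* if $H_B\subseteq\pi(Q)$ and $f(w)\le z+\varepsilon$ for all $(w,z)\in\pi(Q)$ with $\|w\|\le3$. We let $N(n,d,\varepsilon)$ be the least size of such a formulation with at most $d$ auxiliary variables.

**Theorem 3** *There are absolute constants $c_0,c_1>0$ with the following property. If $B$ is given by (3), $32(d+1)^2\le n$, and $0<\varepsilon\le c_0(d+1)^{-30}$, then*

$$\left(\frac1\varepsilon\right)^{\frac{n}{140(d+1)}}\le N(n,d,\varepsilon)\le\left(\frac1\varepsilon\right)^{\frac{c_1n}{d+1}}.$$

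We prove the lower bound here and the upper bound in Section 4.4. Each half-line of Lemma 2 must be almost supported by a combination of $d+1$ inequalities. We show that an inequality of large numerical rank is almost tight on very few half-lines. Inequalities of small numerical rank, in turn, produce very few normal vectors. One estimate covers both cases.

For a subspace $W\subseteq\mathbb R^n$, let $\mathcal A(W,\tau)$ be the set of unit vectors $\theta\in\mathbb R^n$ such that

$$\|\Pi_W(\gamma_1I+\gamma_2B)\theta\|\le\tau\quad\text{for some unit vector }\gamma\in\mathbb R^2.$$

**Lemma 3** *If $k\ge1$, $\dim W\ge2k$ and $0<\tau\le1$, then the uniform measure of $\mathcal A(W,\tau)$ is at most $\frac8\tau\big(27(n/k)^{3/2}\tau\big)^k$.*

*Proof* Fix a unit vector $\gamma$ and let $\Gamma:=\gamma_1I+\gamma_2B$. If $|\gamma_2|\le1/2$, all diagonal entries of $\Gamma$ exceed $1/4$ in absolute value. Otherwise they form a progression with step at least $1/(4n)$. In both cases at most $k$ of them have absolute value below $k/(8n)$.

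So $W$ has a $k$-dimensional subspace $W'$ whose vectors vanish in those coordinates. For $\omega\in W'$ we have $\|\Gamma\omega\|\ge\frac k{8n}\|\omega\|$ and $|(\Gamma\omega)^T\theta|\le\|\omega\|\,\|\Pi_W\Gamma\theta\|$. Therefore

$$\|\Pi_{\Gamma W'}\theta\|\le\frac{8n}k\|\Pi_W\Gamma\theta\|.$$

By (F2), the event $\|\Pi_W\Gamma\theta\|\le2\tau$ has probability at most $(27(n/k)^{3/2}\tau)^k$. As $\gamma$ runs over a $(\tau/2)$-net of the unit circle with at most $8/\tau$ points, these events cover $\mathcal A(W,\tau)$. □

*Proof of the lower bound in Theorem 3* Let $Q$ have size $N$ and accuracy $\varepsilon$. We take $c_0\le1/36$ and set

$$D:=d+1,\qquad k:=\lfloor n/(8D)\rfloor,\qquad\eta:=\varepsilon^{1/5},\qquad\tau:=102D^{3/2}\eta.$$

Then $k\ge4D$ and $k\ge n/(10D)$.

*Step 1: Normalization.* Let $x^\circ:=(0,2)$ and

$$X:=\{x=(w,z):\ f(w)+\varepsilon\le z,\ \|x-x^\circ\|\le5\}.$$

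This set contains $x^\circ+\mathbb B$. It is a compact subset of the interior of $H_B$, so it lies in the convex hull of finitely many points of $H_B$. Add to $Q$ the inequalities $\|x-x^\circ\|\le5$ and $\|\zeta\|\le R$. For large $R$ we obtain a compact convex set $Q_0$ with $X\subseteq\pi(Q_0)$.

Let $\Phi$ be the fiber of $Q_0$ over $x^\circ$, and take its centroid as the origin of the lifted space. For $y\in Q_0$, choose $y'\in Q_0$ with $\pi(y')-x^\circ=-(\pi(y)-x^\circ)/5$. Then $(y+5y')/6\in\Phi$, and (F3) gives

$$-Q_0\subseteq(6d+5)Q_0.\tag{4}$$

In particular, the origin is interior to $Q_0$ relative to $E:=\operatorname{span}Q_0$. The coordinates $w$ and $z-2$ are linear functions on $E$.

We now restrict all inequalities to $E$. If an inequality is tight at the origin, then $(t,F)$ maps $Q_0$ into a proper face of the second-order cone, which is a ray or $\{0\}$. On $E$, such an inequality is vacuous or equivalent to a linear inequality that is strict at the origin. So we may assume that all inequalities are strict at the origin.

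The automorphisms of the second-order cone act transitively on its interior. Hence $Q_0$ is described in $E$ by at most $N+2$ inequalities

$$\|F_iy\|\le1+\ell_i(y),$$

with $F_i$ and $\ell_i$ linear. Since $\ell_i\ge-1$ on $Q_0$, (4) gives $1+\ell_i\le6D$ on $Q_0$.

*Step 2: Subspaces attached to the inequalities.* The subspace $E_0:=\{y\in E:w(y)=0\}$ has dimension at most $D$. Let $\Pi_i$ be the orthogonal projection onto $(F_iE_0)^\perp$. Then $\Pi_iF_iy=G_iw(y)$ for a matrix $G_i$. We have $\|G_i\|\le6D$, because $w(Q_0)\supseteq\mathbb B$.

Let $W_i\subseteq\mathbb R^n$ be spanned by the right singular vectors of $G_i$ with singular value at least $\eta$. Call $i$ *large* if $\dim W_i\ge2k$, and *small* otherwise. Let $\mathcal S_i$ be the space of linear forms on $E$ spanned by

* the form $\ell_i$,
* the forms $e^TF_iy$ with $e\in F_iE_0$, and
* if $i$ is small, the forms $\omega^Tw(y)$ with $\omega\in W_i$.

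Thus $\dim\mathcal S_i\le D+2k$. For a nonempty index set $\mathcal I$ with $|\mathcal I|\le D$, define

$$U_{\mathcal I}:=\Big\{\omega\in\mathbb R^n:\ \omega^Tw\in\operatorname{span}\{z-2\}+\sum_{i\in\mathcal I}\mathcal S_i\Big\}.$$

Then $\dim U_{\mathcal I}\le1+D(D+2k)\le3kD$, so $\dim U_{\mathcal I}^\perp\ge2kD$.

We claim that every unit vector $\theta$ lies in $\mathcal A(W_i,\tau)$ for some large $i$, or in $\mathcal A(U_{\mathcal I}^\perp,\tau)$ for some $\mathcal I$. Steps 3 and 4 prove this claim.

*Step 3: A cut obtained from $D$ inequalities.* Fix $\theta$, put $p:=\theta/\|\theta\|_M$, and take $s$ and $h$ from Lemma 2. Note that $h=(B+sI)\theta/\|(B+sI)\theta\|$, and that the denominator is at most $2$. Define

$$x^0:=(p,\|p\|_B+\varepsilon),\qquad x^1:=x^0+(h,1),\qquad x^2:=x^0+2(h,1).$$

These points lie in $X$, and so does $x^0+(e,1)$ for every $e\in\mathbb B$. By Lemma 2, the point $x^*:=x^1-(0,3\varepsilon)$ has $f(w)=z+2\varepsilon$ and $\|w\|\le3$. Hence $x^*\notin\pi(Q_0)$.

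Choose an affine function $g$ with minimum $0$ on $\pi(Q_0)$, with $g(x^\circ)=1$, and with $g(x^*)<0$. By conic duality, on $E$ we have

$$g\circ\pi=\sum_i\lambda_ig_i,\qquad g_i(y):=1+\ell_i(y)-e_i^TF_iy,\tag{5}$$

where $\|e_i\|\le1$, $\lambda_i\ge0$ and $\sum_i\lambda_i=1$.

Keep the $g_i$ fixed, and consider all weights $\lambda\ge0$ with sum $1$ for which $\sum_i\lambda_ig_i$ depends only on $x$. They form a polytope defined by nonnegativity and at most $D$ equations. We replace $\lambda$ by a vertex that minimizes the value at $x^*$, and redefine $g$ by (5). The support $\mathcal I$ of $\lambda$ now has at most $D$ elements. We still have $g\ge0$ on $\pi(Q_0)$, $g(x^\circ)=1$ and $g(x^*)<0$.

Write $g(w,z)=1+\mu(z-2)-v^Tw$. Since $g\ge0$ on $x^\circ+\mathbb B$, we have $|\mu|\le1$. So $g(x^1)\le3\varepsilon$. As $x^1$ is the midpoint of $x^0$ and $x^2$,

$$0\le g(x^0)\le6\varepsilon,\qquad0\le g(x^2)\le6\varepsilon.\tag{6}$$

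Since $g(x^2)-g(x^0)=2(\mu-v^Th)$, this gives $|\mu|\le\|v\|+3\varepsilon$. Consequently

$$1-3\varepsilon\le g(x^\circ)-g(x^1)\le5(\|v\|+|\mu|)\le10\|v\|+15\varepsilon.$$

Nonnegativity of $g$ at the points $x^0+(e,1)$ gives $\|v\|-v^Th\le3\varepsilon$. We conclude that

$$\|v\|\ge\frac1{20},\qquad\Big\|h-\frac v{\|v\|}\Big\|^2\le120\varepsilon.\tag{7}$$

*Step 4: Two cases.* Suppose first that some large $i\in\mathcal I$ has $\lambda_i\ge\eta/(6D^2)$. For $j\in\{0,2\}$, let $y^j\in Q_0$ project to $x^j$, and put $\alpha_j:=1+\ell_i(y^j)\in[0,6D]$. All terms of (5) are nonnegative on $Q_0$. Using $\|F_iy^j\|\le\alpha_j$ and (6), we get

$$\|F_iy^j-\alpha_je_i\|^2\le2\alpha_jg_i(y^j)\le12D\cdot\frac{6\varepsilon}{\lambda_i}\le432D^3\eta^4.$$

Choose $\sigma\in[0,1]$ with $(1-\sigma)\alpha_0=\sigma\alpha_2$. The multiples of $e_i$ then cancel, so

$$\|F_i((1-\sigma)y^0-\sigma y^2)\|\le21D^{3/2}\eta^2.$$

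Applying $\Pi_i$ and using $\|G_iw\|\ge\eta\|\Pi_{W_i}w\|$ gives

$$\|\Pi_{W_i}((1-2\sigma)p-2\sigma h)\|\le21D^{3/2}\eta.$$

Here $(1-2\sigma)p-2\sigma h=(\gamma_1I+\gamma_2B)\theta$, where

$$\gamma_2=-\frac{2\sigma}{\|(B+sI)\theta\|},\qquad\gamma_1=\frac{1-2\sigma}{\|\theta\|_M}+s\gamma_2.$$

We have $1\le|1-2\sigma|+2\sigma\le|\gamma_1|+3|\gamma_2|$, so $\|\gamma\|\ge1/4$. Hence $\theta\in\mathcal A(W_i,\tau)$.

Suppose instead that every large $i\in\mathcal I$ has $\lambda_i<\eta/(6D^2)$. We decompose

$$e_i^TF_iy=((I-\Pi_i)e_i)^TF_iy+(G_i^Te_i)^Tw(y).$$

The first term belongs to $\mathcal S_i$. For small $i$, let $r_i$ be the component of $G_i^Te_i$ orthogonal to $W_i$, so that $\|r_i\|\le\eta$. For large $i$, let $r_i:=G_i^Te_i$, so that $\|r_i\|\le6D$. Then $r:=\sum_i\lambda_ir_i$ has norm at most $2\eta$.

The linear part of (5) shows that $v-r\in U_{\mathcal I}$. By (7), the distance from $h$ to $U_{\mathcal I}$ is at most $40\eta+\sqrt{120\varepsilon}\le51\eta$. Hence $\|\Pi_{U_{\mathcal I}^\perp}(sI+B)\theta\|\le102\eta$, and $\theta\in\mathcal A(U_{\mathcal I}^\perp,\tau)$. This proves the claim.

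*Step 5: Counting.* Let $L:=854D^{3/2}$, so that $L\ge27(n/k)^{3/2}$. Put

$$\rho:=20L\tau\le2\cdot10^6D^3\varepsilon^{1/5}.$$

If $c_0$ is small enough, then $\varepsilon\le c_0D^{-30}$ gives $\tau\le\rho\le\varepsilon^{1/10}/2$. Also $8L\le20^{3D}\le20^{k-1}$.

By Lemma 3, for large $i$ the set $\mathcal A(W_i,\tau)$ has measure at most $8L(L\tau)^{k-1}\le\rho^{k-1}$. By Lemma 3 with $kD$ in place of $k$, the set $\mathcal A(U_{\mathcal I}^\perp,\tau)$ has measure at most $\rho^{kD-1}\le\rho^{(k-1)D}$. There are at most $(N+2)^D$ sets $\mathcal I$, so the claim implies

$$1\le(N+2)\rho^{k-1}+\big((N+2)\rho^{k-1}\big)^D.$$

Therefore $N+2\ge\frac12\rho^{-(k-1)}\ge4\varepsilon^{-(k-1)/10}$. Since $k-1\ge3n/(40D)$, we obtain $N\ge\varepsilon^{-n/(140D)}$. □

### 4.4 Matching formulations

The upper bound splits the coordinates into blocks, in the spirit of the tower of variables of Ben-Tal and Nemirovski [2].

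*Proof of the upper bound in Theorem 3* If $d\le3$, take supporting hyperplanes of $f$ at the points of an $(\varepsilon/2)$-net of $3\mathbb B$. Since $f$ is 1-Lipschitz, this gives accuracy $\varepsilon$ with size at most $(1+12/\varepsilon)^n$.

If $d\ge4$, let $k:=\lfloor(d-1)/3\rfloor$, so that $(d+1)/7\le k\le\sqrt n$. Split $w$ into blocks $w_1,\dots,w_k$ of dimension at most $\lceil n/k\rceil$. Define the closed convex cones

$$T_j:=\{(w_j,\alpha_j,\beta_j,\gamma_j):\ \exists p_j,\ \|p_j\|_B\le\alpha_j,\ \|p_j\|_M\le\beta_j,\ \|w_j-p_j\|\le\gamma_j\}.$$

By Lemma 1, $H_B$ is the projection of the system consisting of these memberships and

$$\alpha,\beta,\gamma\ge0,\qquad\|\beta\|\le1,\qquad\|\alpha\|\le\zeta,\qquad\|\gamma\|\le z-\zeta.$$

This system has $3k+1\le d$ auxiliary variables.

The slice $\alpha_j+\beta_j+\gamma_j=1$ of $T_j$ lies in $3\mathbb B$. Let $\delta:=\varepsilon/240$, and take the supporting inequalities of the slice with normals in a $\delta$-net of the unit sphere. There are at most $(3/\delta)^{\lceil n/k\rceil+3}$ of them, and their solutions lie within $12\delta$ of the slice. We replace $T_j$ by the homogenizations of these inequalities.

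Consider a solution of the new system with $\|w\|\le3$. Since $f(w)\le\|w\|$, we may assume $z\le3$. Block $j$ lies within $e_j:=12\delta(\alpha_j+\beta_j+\gamma_j)$ of $T_j$, and $\|e\|\le48\delta$. So some $p$ satisfies

$$\|p\|_B\le\|\alpha\|+\|e\|,\qquad\|p\|_M\le1+\|e\|,\qquad\|w-p\|\le\|\gamma\|+2\|e\|.$$

Using $p/(1+\|e\|)$ in (1) gives $f(w)\le z+5\|e\|\le z+\varepsilon$. The size is at most $k(720/\varepsilon)^{\lceil n/k\rceil+3}+3k+3$. Since $k\le n/k$, this is $(1/\varepsilon)^{O(n/(d+1))}$. □

We next show that Theorem 3 needs both $d=O(\sqrt n)$ and an accuracy that decreases polynomially in $d$.

**Proposition 1** *Let $B$ be given by (3).*

*(i) For every integer $k\ge1$, there is a formulation of accuracy $2/k$ with $2k+1$ auxiliary variables and size $k+3$.*

*(ii) There is a formulation with $\pi(Q)=H_B$ that has at most $6\lceil\sqrt n\rceil+7$ auxiliary variables and size at most $2\lceil\sqrt n\rceil+7$.*

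*Proof* (i) Partition $[1/4,3/4]$ into $k$ equal intervals with endpoints $b_j^-<b_j^+$. Group the coordinates of $w$ into blocks $w_j$ according to the interval that contains $b_l$. Consider the system

$$\|w_j\|\le\alpha_j+\gamma_j\quad(1\le j\le k),$$

$$\sum_j(1-b_j^+)\alpha_j^2\le1,\qquad\Big(\sum_jb_j^-\alpha_j^2\Big)^{1/2}\le\zeta,\qquad\|\gamma\|\le z-\zeta.$$

Its projection contains $H_B$ by Lemma 1. Conversely, a solution yields $p$ with $\|p_j\|\le|\alpha_j|$ and $\|w_j-p_j\|\le|\gamma_j|$. Then $p':=p/(1+1/k)$ satisfies $\|p'\|_M\le1$, $\|p'\|_B\le\zeta$ and $\|p-p'\|\le2/k$. So $f(w)\le z+2/k$.

(ii) We first show that $(w,z)\in H_B$ if and only if there are scalars $\alpha,\beta,\gamma\ge0$ with

$$B^{1/2}w\in\alpha\mathbb B+\beta B^{1/2}\mathbb B,\qquad M^{1/2}w\in(1+\gamma)\mathbb B+\gamma B^{1/2}\mathbb B,\qquad\alpha+\|(\beta,\gamma)\|\le z.\tag{8}$$

Suppose that $\|w\|_M\le1$, so that $f(w)=\|w\|_B$. Then (8) implies $f(w)\le\alpha+\beta\le z$. Conversely, if $f(w)\le z$, then $(\alpha,\beta,\gamma)=(z,0,0)$ satisfies (8).

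Otherwise write $w=p+rh$ as in Lemma 2, and recall that $\|Bp\|^2+s^2=\|p\|_B^2$. If (8) holds, then

$$p^TBw\le\alpha\|p\|_B+\beta\|Bp\|,\qquad p^TMw\le1+\gamma+\gamma s.$$

By (2),

$$f(w)=h^Tw-\kappa s\le\alpha+\frac{\beta\|Bp\|+\gamma s}{\|p\|_B}\le z.$$

Conversely, suppose that $f(w)\le z$. We have

$$B^{1/2}h=\kappa sB^{1/2}p+\kappa B^{1/2}(Bp),\qquad M^{1/2}h=\kappa sM^{1/2}p+\kappa B^{1/2}(B^{1/2}M^{1/2}p).$$

So the two memberships in (8) hold with $\alpha=(1+r\kappa s)\|p\|_B$, $\beta=r\kappa\|Bp\|$ and $\gamma=r\kappa s$. For these values $\alpha+\|(\beta,\gamma)\|=\|p\|_B+r=f(w)$.

It remains to formulate a membership $u\in\alpha\mathbb B+\beta B^{1/2}\mathbb B$. Let $m:=\lceil\sqrt n\rceil$ and $k:=\lceil n/m\rceil\le m$. Choose $0<a_0<\dots<a_k$ so that the $j$-th batch of $m$ consecutive entries of $B$ lies in $(a_{j-1},a_j)$. The last batch may be shorter.

The entries $b_l$ with $l$ in one residue class modulo $m$ strictly interlace an initial segment of $a_0,\dots,a_k$. Apply (F4) to each class and take the direct sum. This gives $J\in\mathbb R^{(n+m)\times n}$ and a diagonal matrix $A$ with entries in $\{a_0,\dots,a_k\}$ such that $J^TJ=I$ and $J^TAJ=B$. Comparing support functions,

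$$\alpha\mathbb B+\beta B^{1/2}\mathbb B=J^T(\alpha\mathbb B+\beta A^{1/2}\mathbb B).$$

The solutions $\hat u$ of $J^T\hat u=u$ are parametrized linearly by $u$ and $m$ auxiliary variables. Let $\hat u_j$ be the block of $\hat u$ on which $A$ equals $a_j$. Then $\hat u\in\alpha\mathbb B+\beta A^{1/2}\mathbb B$ if and only if there are $\mu,\nu\in\mathbb R^{k+1}$ with

$$\|\hat u_j\|\le\mu_j+\sqrt{a_j}\,\nu_j\quad(0\le j\le k),\qquad\|\mu\|\le\alpha,\qquad\|\nu\|\le\beta.$$

Each membership in (8) thus costs at most $3m+2$ auxiliary variables and $m+3$ inequalities. These inequalities already imply $\alpha,\beta,\gamma\ge0$. Adding the three scalars and the last inequality of (8) gives the stated counts. □

Theorem 3 and Proposition 1(ii) give a threshold in the number of auxiliary variables.

**Corollary 1** *Let $B$ be given by (3) and let $\varepsilon=c_0n^{-15}$. If $d+1\le\sqrt{n/32}$, then $N(n,d,\varepsilon)\ge n^{\Omega(\sqrt n)}$. If $d\ge6\lceil\sqrt n\rceil+7$, then $N(n,d,\varepsilon)=O(\sqrt n)$.*

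### 4.5 Comparison to earlier lower bounds

The closest result that we know is due to Conforti et al. [6]. They show that polynomial-size linear formulations for the convex hull of two polytopes in $\mathbb R^n$ can need $\Omega(n)$ auxiliary variables, and that approximate ones can need $\Omega(n/\log n)$. The reduction to $d+1$ inequalities in Step 3 is the conic form of their face count. That count alone gives no bound here, because a single conic quadratic inequality has a continuum of supporting hyperplanes. Vielma [15] studies formulations without continuous auxiliary variables for unions of general convex sets.

Fawzi [10] and Saunderson [14] use neighborliness to show that certain convex sets have no exact conic quadratic formulation at all. Step 4 is a quantitative use of a fact that also underlies their results: the nonzero proper faces of a second-order cone are rays. Their obstructions do not apply to $H_B$, which has a small exact formulation by (1). Li and Shu [11] bound the order of exact semidefinite descriptions by counting dimensions, and such bounds are at most linear in $n$. We are not aware of an earlier bound that grows with the dimension for the number of conic quadratic inequalities needed for the hulls studied in [5, 12].

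We have not optimized the constants in Theorem 3, and the value of $c_0$ given by the proof is very small. The theorem does not cover accuracies between the orders $d^{-30}$ and $d^{-1}$. Our upper bounds concern only the sets given by (3), so other sets defined by a conic quadratic and a quadratic inequality may be harder still.
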